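\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,tcolorbox,hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Optimally Stable Classification under\\ Sample-Dependent Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

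\begin{document}
\maketitle

\begin{abstract}
A fair classifier should not change much when one training sample is replaced.
Huang and Vishnoi proved that regularized risk minimization under a convex fairness constraint is $O(1/(\lambda N))$-uniformly stable.
Their proof needs the constraint to be fixed in advance, whereas fairness constraints are computed from the training set.
We show that two such constraints can already degrade the stability of their program to $\Omega(1/\sqrt{\lambda N})$.
We then give a convex program that handles arbitrarily many sample-dependent constraints, and prove that its stability is optimal.
For $a\ge2$ constraints with Slater margin $\xi$, the best uniform stability compatible with exact feasibility and excess empirical risk $\epsilon$ is
\[
\Theta\Big(\min\Big\{\frac{\sqrt{\ln a}}{\eta N},\ \frac{1}{\eta^2N},\ \frac{1}{\sqrt{\eta N}}\Big\}\Big),\qquad \eta=\epsilon\xi .
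\]
When the constraints are indexed by a possibly infinite class of subgroups of VC dimension $v$, the term $\ln a$ can be replaced by $v\ln(e/\eta)$, which is optimal up to the logarithm.
We also obtain nearly matching bounds when there is no margin.
\end{abstract}

\tableofcontents

\section{Introduction}

Many fair classification algorithms minimize the empirical risk subject to convex constraints.
The constraints may bound the covariance between the score and a sensitive attribute~\cite{ZVRG}, or equalize mean scores across groups~\cite{Donini}.
To protect intersections of groups, one imposes a constraint for every member of a large or infinite class of subgroups~\cite{Kearns,HKRR,Kim}.

Friedler et al.~\cite{Friedler} found that the output of fair classifiers can vary considerably with the training set.
In response, Huang and Vishnoi~\cite{HV} added a regularizer $\lambda\|f\|_k^2$ to the constrained program.
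Their main theorem~\cite[Theorem 3.2]{HV} concerns $N$ samples, a convex $\sigma$-Lipschitz loss and a kernel bounded by $\kappa^2$.
It gives uniform stability $\sigma^2\kappa^2/(\lambda N)$, and excess risk $\sigma^2\kappa^2/(\lambda N)+\lambda B^2$ against fair classifiers of norm at most $B$.

The proof compares the solutions for two neighboring training sets, and uses that each is feasible for the other's program.
This holds when the constraint does not depend on the data.
In the examples above, however, replacing a sample also moves the feasible set, and the stability bound can then fail (Proposition~\ref{prop:hard}).
This raises the question of how stable a fair classifier can be when its constraints come from the data, and how the answer depends on the number of protected groups.

\subsection{Our contributions}

We answer this question by giving a new program and a matching lower bound.
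In this summary $\sigma=\kappa=B=1$, and $\epsilon$ is the permitted excess empirical risk.

Our main result (Theorem~\ref{thm:main}) extends the theorem of~\cite{HV} to any family of sample-dependent convex Lipschitz constraints.
Suppose there are $a\le\infty$ constraints, indexed by subgroups of VC dimension $v\le\infty$, and put
\begin{equation}\label{eq:D}
D(\eta):=\min\big\{\ln(2a),\ v\ln(e/\eta),\ \eta^{-2},\ \eta N\big\}.
\end{equation}
If some classifier satisfies the constraints with margin $\xi$, our output satisfies them exactly, and the stability is $O(\sqrt{D(\eta)}/(\eta N))$ for $\eta=\epsilon\xi\ge 1/N$.
Without a margin, the output violates them by $O(\eta)$ for a tolerance $\eta$ of our choice, and the stability is
\[
O\bigg(\frac1{\epsilon N}+\frac{\sqrt{D(\eta)+\ln(4/\epsilon)}}{\eta N}\bigg).
\]
In particular, the rate $1/N$ is available for every family, however large.
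The tuned guarantee of~\cite{HV}, stability $1/\sqrt N$ and excess risk $O(1/\sqrt N)$, can be had together with population fairness to within $O(\sqrt{v\ln N/N})$ on all subgroups (Corollary~\ref{cor:gen}).

Our lower bound (Theorem~\ref{thm:lower}) holds for all algorithms, including those whose output lies outside the hypothesis space.
For exact fairness it matches the upper bound up to an absolute constant, simultaneously in $N$, $a$, $\epsilon$ and $\xi$ (Corollary~\ref{cor:opt}).
Two gaps remain: a factor $\sqrt{\ln(e/\eta)}$ in the VC bound, and the term $\ln(4/\epsilon)$ when there is no margin.

The main technical step is a convex approximation of the worst violation over a VC class that varies smoothly with the training set (Section~\ref{sec:vc}).

\subsection{Other related work}

Uniform stability and its analysis for regularized risk minimization are due to Bousquet and Elisseeff~\cite{BE}.
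The generalization bounds that it implies have been sharpened since~\cite{HV}; see \cite{FV,BKZ,KZ} and, most recently, \cite{NN}.
Those results take a stability parameter as input, while our subject is the best possible value of that parameter.

The closest upper bound that we know is the stability lemma of Zhang, Hong, Wang and Zhang~\cite[Lemma 2]{ZHWZ} for regularized empirical saddle points.
One can apply it to the Lagrangian, with the entropic regularizer that they use in their own applications.
This yields the order $\sqrt{\ln(2a)}/(\epsilon\xi N)$ for finite families with a margin, so we do not claim that case of our upper bound as new.
This route gives nothing for infinite families.
Without a margin it needs multipliers of size $1/\eta$, and its bound contains the product $1/(\epsilon\eta N)$ where ours has a sum.

Dagan and Feldman~\cite{DF} learn VC classes stably, without constraints, by running exponential weights on a cover built from a random subsample.
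We borrow the idea of subsampling to limit the influence of one point on the cover.
The optimal stability in their problem is linear in $v$, and obtaining $\sqrt v$ in ours takes a different construction.
We also use exponential penalties~\cite{Bertsekas}, log-sum-exp smoothing~\cite{Nesterov}, Gaussian smoothing~\cite{DBW} and Assouad's hypercube argument~\cite{Assouad}, all of which are standard.

The generalization of fairness constraints is usually proved by uniform convergence~\cite{Agarwal,Donini}, and we do the same in Corollary~\ref{cor:gen}.
The distributional stability of~\cite{TLC} is a different notion: it concerns a fixed predictor under changes in group proportions.

\section{Our Model}

\subsection{Preliminaries}

A sample $s=(x,z,y)\in\calD$ consists of a feature $x\in\calX$, sensitive attributes $z$ and a label $y\in\{-1,1\}$.
Let $\calF$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le\kappa^2$, so that $|f(x)|\le\kappa\|f\|_k$.
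The loss $L(f,s)$ is a convex $\sigma$-Lipschitz function of $f(x)$ and need not be differentiable.
We write $E_S(f)=\frac1N\sum_iL(f,s_i)$ for $S\in\calD^N$, and $R(f)=\Exp_{s\sim\Im}L(f,s)$ for a distribution $\Im$.

Classifiers are chosen from a nonempty closed convex set $K\subseteq\{f:\|f\|_k\le B\}$.
Constraints that do not depend on the sample are included in $K$.
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{Stability measure}

Two training sets $S,\tilde S\in\calD^N$ are \emph{neighbors} if they differ in one sample.

\begin{definition}[\textbf{Uniform stability~\cite{BE}}]
An algorithm $\calA$ is $\beta$-uniformly stable if $|L(\calA_S,s)-L(\calA_{\tilde S},s)|\le\beta$ for all neighbors $S,\tilde S$ and all $s\in\calD$.
\end{definition}

\subsection{The stable and fair optimization problem}

Fairness constraints are typically averages over samples or over pairs of samples.
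The following definition covers both.

\begin{definition}[\textbf{Sample-dependent constraints}]\label{def:con}
Let $\calU$ be a set of items, each with a vector $e_u\in\calF$ such that $\|e_u\|_k\le1/B$.
Each training set $S$ determines a finitely supported distribution $P_S$ on $\calU$, with $\|P_S-P_{\tilde S}\|_1\le4/N$ for neighbors.
A constraint family is a nonempty collection $\{\omega_j\}_{j\in J}$ in which every $\omega_j(\cdot,u):\R\to\R$ is convex and $1$-Lipschitz, and $|\omega_j(0,u)|\le1$.
We put $a=|J|\le\infty$ and
\[
\Omega_{S,j}(f):=\Exp_{u\sim P_S}\,\omega_j(\langle f,e_u\rangle,u),\qquad \Omega_S(f):=\sup_{j\in J}\Omega_{S,j}(f).
\]
The family has \emph{subgroup dimension} at most $v$, for an integer $v\ge1$, if $J$ is a class $\calC\subseteq\{0,1\}^{\calU}$ of VC dimension at most $v$ and $\omega_c(\cdot,u)=\omega^{c(u)}(\cdot,u)$ for two functions $\omega^0,\omega^1$ as above.
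If the family has no such form, we set $v=\infty$.
\end{definition}

We call the family \emph{pointwise} if $\calU=\calD$, $P_S$ is the empirical distribution and $\langle f,e_s\rangle=f(x)/(\kappa B)$.
A training set has \emph{margin} $\xi\ge0$ if $\Omega_S(f_0)\le-\xi$ for some $f_0\in K$.
Our benchmark is
\[
\OPT_S(\eta):=\min\{E_S(f):f\in K,\ \Omega_S(f)\le\eta\}.
\]
By weak compactness, the minimum is attained whenever the feasible set is nonempty.

The program studied in~\cite{HV} is the following.
\begin{tcolorbox}
\begin{equation}\tag{Stable-Fair}\label{eq:old}
\min_{f\in\calF}\ E_S(f)+\lambda\|f\|_k^2\quad\text{s.t.}\quad\Omega_S(f)\le0.
\end{equation}
\end{tcolorbox}
\noindent
Two nearly parallel constraints meet at a point that is very sensitive to the data.
This leads to the next proposition, which is proved in Appendix~\ref{app:hard}.

\begin{proposition}[\textbf{Hard constraints lose a square root}]\label{prop:hard}
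Let $\sigma=\kappa=B=1$, let $N\ge8$ be even, and let $1/N\le\lambda\le1/8$.
There is a pointwise family of two affine constraints, with margin $1/8$ on every training set, for which Program~\eqref{eq:old} is not $\beta$-uniformly stable for any $\beta<1/(6\sqrt{\lambda N})$.
\end{proposition}

We make three changes to the program.
We replace $\Omega_S$ by a convex surrogate $\Phi_S$ with $\Omega_S\le\Phi_S\le\Omega_S+\eta$ on $K$.
We regularize the constraint as well as the risk, so that the strong convexity grows with the Lagrange multiplier.
Finally, we enforce the constraint by an exponential penalty with level $t$ and sharpness $\Lambda$.
\begin{tcolorbox}
\begin{equation}\tag{Smooth-Fair}\label{eq:new}
\begin{split}
&\min_{f\in K}\ E_S(f)+\lambda\|f\|_k^2+\lambda B^2\exp\Big(\frac{\Lambda}{\eta}\big(H_S(f)-t\big)\Big),\\
&\text{where } H_S(f):=\Phi_S(f)+\eta\|f\|_k^2/B^2 .
\end{split}
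\end{equation}
\end{tcolorbox}
\noindent
The surrogate is the one given by Lemma~\ref{lem:sur}.
The objective is continuous and strongly convex, so it has a unique minimizer for every $S$.

\section{Theoretical Results}

\subsection{Main theorem for Program~\eqref{eq:new}}

\begin{theorem}[\textbf{Stability, fairness and empirical risk guarantee}]\label{thm:main}
Consider any constraint family as in Definition~\ref{def:con}.
Let $\epsilon:=\lambda B/(\sigma\kappa)\in(0,1]$, $\eta\in(0,1]$, $\Lambda\ge1$ and $t\in\R$, and let $\calA_S$ be the minimizer of Program~\eqref{eq:new}.
Then $\calA$ is $\beta$-uniformly stable for
\[
\beta=\max\bigg\{\frac{\sigma^2\kappa^2}{\lambda N},\ \ C\sigma\kappa B\,\frac{\sqrt{D(\eta)+\Lambda}}{\eta N}\bigg\},
\]
where $D(\eta)$ is defined in~\eqref{eq:D}. Moreover:
\begin{enumerate}
\item \emph{(Exact fairness.)} Let $\xi\in(0,1]$, $\eta=\epsilon\xi/4$, $\Lambda=1$ and $t=-2\eta$.
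For every $S$ with margin $\xi$,
\[
\Omega_S(\calA_S)\le0\qquad\text{and}\qquad E_S(\calA_S)\le\OPT_S(0)+4\lambda B^2 .
\]
\item \emph{(No margin.)} Let $\Lambda=\ln(4/\epsilon)$ and $t=3\eta$.
For every $S$ with $\min_K\Omega_S\le\eta$,
\[
\Omega_S(\calA_S)\le4\eta\qquad\text{and}\qquad E_S(\calA_S)\le\OPT_S(\eta)+2\lambda B^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The first term of $\beta$ is the bound of~\cite{HV}, with the same constant.
The second is the cost of estimating the constraints from the data.
The stability bound holds for all neighbors, even infeasible ones.
On the family of Proposition~\ref{prop:hard}, part 1 keeps exact fairness and excess empirical risk $O(\lambda)$, and improves the stability from $\Omega(1/\sqrt{\lambda N})$ to $O(1/(\lambda N))$.
\end{remark}

We next pass to the population, under the usual measurability and integrability assumptions.
For a pointwise family, define $\Omega_{\Im,j}$ and $\Omega_\Im$ by putting $\Im$ in place of $P_S$.

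\begin{corollary}[\textbf{Generalization bound from Theorem~\ref{thm:main}}]\label{cor:gen}
Consider a pointwise family, and let $f^\star\in K$ satisfy $\Omega_\Im(f^\star)\le0$.
Put $D_0=\min\{\ln(2a),v\ln(eN)\}$.
Use part 2 of Theorem~\ref{thm:main} with $\lambda=\sigma\kappa/(B\sqrt N)$ and $\eta=C_1\sqrt{(D_0+\ln N)/N}$, where $C_1$ is a large enough absolute constant, and assume $\eta\le1$.
Then $\calA$ is $\frac{\sigma\kappa B}{\sqrt N}$-uniformly stable, and for $S\sim\Im^N$,
\[
\Pr\big[\Omega_\Im(\calA_S)\le5\eta\big]\ge1-\frac1N,\qquad \Exp[R(\calA_S)]-R(f^\star)\le\frac{5\sigma\kappa B}{\sqrt N}.
\]
\end{corollary}

\begin{proof}
We have $D(\eta)\le D_0$ and $\Lambda=\ln(4\sqrt N)$, so for large $C_1$ the first term of $\beta$ is the larger one.

Fix $S$ and let $\chi_1,\dots,\chi_N$ be independent random signs.
For each $j$, the variable $\sup_{f\in K}\frac1N\sum_i\chi_i\omega_j(\langle f,e_{s_i}\rangle,s_i)$ has mean at most $1/\sqrt N$ by the contraction inequality.
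One sign changes it by at most $4/N$, so it is sub-Gaussian with variance proxy $4/N$.
By Sauer's lemma, at most $e^{D_0}$ of these variables are distinct.
Their maximum therefore has mean at most $(1+\sqrt{8D_0})/\sqrt N$.
Symmetrization and McDiarmid's inequality now give $\sup_{j,\,f\in K}|\Omega_{S,j}(f)-\Omega_{\Im,j}(f)|\le\eta$ with probability at least $1-1/N$ (see~\cite{BLM} for these tools).

On this event $\Omega_S(f^\star)\le\eta$, so $\Omega_\Im(\calA_S)\le5\eta$ and $E_S(\calA_S)-E_S(f^\star)\le2\lambda B^2$.
Off the event, the last difference is at most $2\sigma\kappa B$.
Uniform stability gives $\Exp[R(\calA_S)-E_S(\calA_S)]\le\beta$~\cite[Lemma 7]{BE}.
The expected excess risk is thus at most $\sigma\kappa B(3/\sqrt N+2/N)$.
\end{proof}

\subsection{A matching lower bound for all algorithms}

In this subsection $\sigma=\kappa=B=1$.
An algorithm may output any function $\calX\to\R$, since the loss and pointwise constraints are defined for all such functions.

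\begin{theorem}[\textbf{Lower bound on uniform stability}]\label{thm:lower}
Let $2\le a\le\infty$, $1\le v\le\infty$, $\xi\in[0,1/8]$ and $\epsilon,\eta_0\ge0$.
Suppose that $\eta:=\eta_0+\epsilon\xi$ lies in $[1/N,1/108]$.
Take the hinge loss, and let $K$ be the unit ball.
There are a kernel and a pointwise family of at most $a$ affine constraints, of subgroup dimension at most $v$, with the following property.
If a $\beta$-uniformly stable algorithm satisfies
\begin{equation}\label{eq:req}
\Omega_S(\calA_S)\le\eta_0\qquad\text{and}\qquad E_S(\calA_S)\le\OPT_S(0)+\epsilon
\end{equation}
for every $S$ with margin $\xi$, then
\[
\beta\ge\frac{\sqrt{\min\{\ln(2a),\,v,\,\eta^{-2},\,\eta N\}}}{C\,\eta N}.
\]
If $1/N\le\epsilon\le1/4$, there is also an instance on which~\eqref{eq:req} forces $\beta\ge1/(4\epsilon N)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
Together, the two theorems determine the optimal stability.

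\begin{corollary}[\textbf{Optimal stability of exactly fair classification}]\label{cor:opt}
Let $2\le a\le\infty$, $0<\epsilon\le1$, $0<\xi\le1/8$ and $\eta=\epsilon\xi\in[1/N,1/108]$.
Consider algorithms that satisfy $\Omega_S(\calA_S)\le0$ and $E_S(\calA_S)\le\OPT_S(0)+\epsilon$ for every $S$ with margin $\xi$.
In the worst case over problems with at most $a$ constraints, the best uniform stability of such an algorithm is, up to absolute constants,
\[
\min\Big\{\frac{\sqrt{\ln a}}{\eta N},\ \frac{1}{\eta^2N},\ \frac{1}{\sqrt{\eta N}}\Big\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, use part 1 of Theorem~\ref{thm:main} with $\lambda=\epsilon/4$ and $v=\infty$, and note that $D(\eta/16)+1\le CD(\eta)$ and $D(\eta)\ge1$.
For the lower bound, use Theorem~\ref{thm:lower} with $\eta_0=0$.
\end{proof}

Taking $\xi=0$ in Theorem~\ref{thm:lower} shows that, in its parameter range, part 2 of Theorem~\ref{thm:main} is also optimal for general families whenever $\ln(4/\epsilon)=O(D(\eta))$.

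\subsection{Analysis of our framework in specified settings}

In these examples $K$ is the ball of radius $B$.
The loss may be, for instance, the hinge loss or the logistic loss.

\paragraph{Covariance constraints.}
For each of $n$ binary attributes $z$, require $|\frac1N\sum_i(z_i-\bar z)f(x_i)|\le\xi\kappa B$, as in~\cite{ZVRG}.
Let $P_S$ be uniform on the $N^2$ pairs $u=(s_i,s_l)$.
Take $\langle f,e_u\rangle=f(x_i)/(\kappa B)$ and $\omega(w,u)=\pm(z_i-z_l)w-\xi$.
The zero classifier gives margin $\xi$ on every training set.
Our output is therefore always feasible, and the stability is $O(\sigma^2\kappa^2\sqrt{\ln(4n)}/(\xi\lambda N))$.

\paragraph{Subgroup parity of scores.}
Let $\bar f$ be the mean score on $S$.
Require $\frac1N\sum_ic(s_i)(f(x_i)-\bar f)\le2\xi\kappa B$ for all $c$ in a class of VC dimension $v$.
This is a version for scores of the constraint in~\cite{Kearns}, and it is two-sided if the class is closed under complements.
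Use pairs again, with $\langle f,e_u\rangle=(f(x_i)-f(x_l))/(2\kappa B)$, $\omega^1(w,u)=w-\xi$ and $\omega^0=-\xi$.
The output is always feasible, and the stability is $O(\sigma^2\kappa^2\sqrt{v\ln(e/(\epsilon\xi))}/(\xi\lambda N))$.

\paragraph{Multiaccuracy.}
Let $\kappa=B=1$ and require $\frac1N\sum_i(2c(x_i)-1)(f(x_i)-y_i)\le0$ for all $c$ in a class closed under complements~\cite{HKRR,Kim}.
A positive margin is impossible here, and part 2 of Theorem~\ref{thm:main} applies.

\section{Proof of Theorem~\ref{thm:main}}

Replace $f$ by $f/B$ and $e_u$ by $Be_u$, and divide the objective by $\sigma\kappa B$.
Then $K$ and all $e_u$ lie in the unit ball, each $L(\cdot,s)$ is $1$-Lipschitz in $\|\cdot\|:=\|\cdot\|_k$, and $\lambda$ becomes $\epsilon$.
Put $\varrho=4/N$.
For neighbors $S,\tilde S$ and every $j$,
\begin{equation}\label{eq:basic}
\Omega_{S,j}-\Omega_{\tilde S,j}\ \text{ is $\varrho$-Lipschitz, and is at most $2\varrho$ in absolute value on $K$.}
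\end{equation}

We first identify the property that the surrogate needs.
Write $\partial\Phi(f;h)$ for the one-sided derivative of a convex function $\Phi$ at $f$ in direction $h$.
Given $f,\tilde f\in K$, put $\Delta=\|f-\tilde f\|$ and
\[
[\Phi,\tilde\Phi]:=\partial\Phi(f;\tilde f-f)+\partial\tilde\Phi(\tilde f;f-\tilde f).
\]
Convexity gives $[\Phi,\Phi]\le0$. Consequently,
\begin{equation}\label{eq:lip}
[\Phi,\tilde\Phi]\le\alpha\Delta\quad\text{whenever $\Phi-\tilde\Phi$ is $\alpha$-Lipschitz on $K$.}
\end{equation}

\begin{definition}[\textbf{Closeness}]
Convex functions $\Phi,\tilde\Phi:\calF\to\R$ are $(\delta,\alpha,\zeta)$-close if $|\Phi-\tilde\Phi|\le\delta$ on $K$ and $[\Phi,\tilde\Phi]\le\alpha\Delta+\zeta$ for all $f,\tilde f\in K$. Here $\delta,\alpha,\zeta\ge0$.
\end{definition}

\begin{lemma}[\textbf{Close surrogates have close solutions}]\label{lem:pert}
If $S,\tilde S$ are neighbors and $\Phi_S,\Phi_{\tilde S}$ are $(\delta,\alpha,\zeta)$-close, then
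\[
\|\calA_S-\calA_{\tilde S}\|\le\max\bigg\{\frac1{\epsilon N},\ \frac\alpha\eta+\sqrt{\frac\zeta\eta}+\frac{\delta\sqrt\Lambda}{2\eta}\bigg\}.
\]
\end{lemma}

\begin{proof}
Let $f=\calA_S$, $F=E_S+\epsilon\|\cdot\|^2$, $H=H_S$ and $\mu=\frac{\epsilon\Lambda}{\eta}e^{\Lambda(H(f)-t)/\eta}$.
Tildes denote the same objects for $\tilde S$.
By symmetry we may assume $w:=H(f)-\tilde H(\tilde f)\ge0$.
Then $0\le\mu-\tilde\mu=\mu(1-e^{-\Lambda w/\eta})\le\mu\Lambda w/\eta$.

Both programs have the domain $K$.
Adding their first-order optimality conditions gives
\begin{equation}\label{eq:foc}
0\le[F,\tilde F]+\tilde\mu\,[H,\tilde H]+(\mu-\tilde\mu)\,\partial H(f;\tilde f-f).
\end{equation}
The function $E_S-E_{\tilde S}$ is $(2/N)$-Lipschitz, so $[F,\tilde F]\le2\Delta/N-2\epsilon\Delta^2$ by~\eqref{eq:lip}.
Closeness gives $[H,\tilde H]\le\alpha\Delta+\zeta-2\eta\Delta^2$.
Strong convexity of $H$ gives
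\[
\partial H(f;\tilde f-f)\le H(\tilde f)-H(f)-\eta\Delta^2\le\delta-w-\eta\Delta^2 .
\]
Also $(\mu-\tilde\mu)(\delta-w)\le\mu\Lambda w(\delta-w)_+/\eta\le\mu\Lambda\delta^2/(4\eta)$.
Substituting into~\eqref{eq:foc}, we obtain
\[
0\le\Big(\frac{2\Delta}N-2\epsilon\Delta^2\Big)+\mu\Big(\alpha\Delta+\zeta+\frac{\Lambda\delta^2}{4\eta}-\eta\Delta^2\Big).
\]
At least one of the two parentheses is nonnegative, and this gives the claim.
\end{proof}

\begin{lemma}[\textbf{Stable surrogates}]\label{lem:sur}
For every $\eta\in(0,1]$ there are continuous convex functions $\Phi_S:\calF\to\R$ such that $\Omega_S\le\Phi_S\le\Omega_S+\eta$ on $K$, and for all neighbors, $\Phi_S$ and $\Phi_{\tilde S}$ are
\[
\Big(\frac CN,\ \frac{C\sqrt{D(\eta)+1}}N,\ \frac{C\,D(\eta)}{\eta N^2}\Big)\text{-close.}
\]
\end{lemma}

We prove this lemma in the next two subsections, after deducing the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
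Lemmas~\ref{lem:pert} and~\ref{lem:sur} give
\[
\|\calA_S-\calA_{\tilde S}\|\le\max\Big\{\frac1{\epsilon N},\ \frac{C\sqrt{D(\eta)+\Lambda}}{\eta N}\Big\}.
\]
The normalized loss is $1$-Lipschitz, so multiplying by $\sigma\kappa B$ proves the stability bound.

For part 1, let $f^\circ$ attain $\OPT_S(0)$ and let $f_0$ witness the margin.
The point $h=(1-\epsilon)f^\circ+\epsilon f_0$ satisfies $H_S(h)\le-\epsilon\xi+2\eta=t$ and $E_S(h)\le\OPT_S(0)+2\epsilon$.
Put $w=\Omega_S(\calA_S)$, so that $H_S(\calA_S)\ge w$.
Comparing the objective at $\calA_S$ and at $h$ gives
\begin{equation}\label{eq:cmp}
E_S(\calA_S)+\epsilon\,e^{2+w/\eta}\le\OPT_S(0)+4\epsilon ,
\end{equation}
which proves the risk bound.
Suppose that $w>0$.
Then $(\xi\calA_S+wf_0)/(\xi+w)$ is feasible, and hence
\[
\OPT_S(0)\le E_S(\calA_S)+\frac{2w}{\xi}=E_S(\calA_S)+\frac{\epsilon w}{2\eta}.
\]
With~\eqref{eq:cmp}, this gives $e^{2+w/\eta}\le4+w/(2\eta)$, contradicting $e^{2+w/\eta}\ge7(1+w/\eta)$.
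So $w\le0$.

For part 2, let $f^\circ$ attain $\OPT_S(\eta)$.
Then $H_S(f^\circ)\le3\eta=t$, so
\[
E_S(\calA_S)+\epsilon\,e^{\Lambda(H_S(\calA_S)-t)/\eta}\le E_S(f^\circ)+2\epsilon .
\]
This proves the risk bound.
Since $E_S(f^\circ)-E_S(\calA_S)\le2$, the exponential is at most $4/\epsilon=e^\Lambda$.
Therefore $\Omega_S(\calA_S)\le H_S(\calA_S)\le t+\eta=4\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sur}: general families}

We give one surrogate for each term of~\eqref{eq:D}, and use the one whose term is smallest.

\paragraph{The term $\eta N$.}
Take $\Phi_S=\Omega_S$. By convexity and~\eqref{eq:basic},
\[
[\Omega_S,\Omega_{\tilde S}]\le\Omega_S(\tilde f)-\Omega_S(f)+\Omega_{\tilde S}(f)-\Omega_{\tilde S}(\tilde f)\le4\varrho .
\]
So the surrogates are $(2\varrho,0,4\varrho)$-close.

\paragraph{The term $\ln(2a)$.}
Take $\Phi_S=\tau\ln\sum_je^{\Omega_{S,j}/\tau}$ with $\tau=\eta/\ln(2a)$.
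It lies between $\Omega_S$ and $\Omega_S+\eta$.
Let $\pi_j\propto e^{\Omega_{S,j}(f)/\tau}$ and $\tilde\pi_j\propto e^{\Omega_{\tilde S,j}(\tilde f)/\tau}$ be probability vectors, and put
\[
w_j=\Omega_{S,j}(f)-\Omega_{\tilde S,j}(\tilde f),\qquad A_j=\partial\Omega_{S,j}(f;\tilde f-f),\qquad\tilde A_j=\partial\Omega_{\tilde S,j}(\tilde f;f-\tilde f).
\]
By~\eqref{eq:basic}, \eqref{eq:lip} and convexity, $A_j+\tilde A_j\le\varrho\Delta$, $A_j\le2\varrho-w_j$ and $\tilde A_j\le2\varrho+w_j$.
Use the first bound on the common mass $\min\{\pi_j,\tilde\pi_j\}$, and the other two on the remaining mass.
This gives
\[
[\Phi_S,\Phi_{\tilde S}]=\sum_j(\pi_jA_j+\tilde\pi_j\tilde A_j)\le\varrho\Delta+2\varrho\|\pi-\tilde\pi\|_1-\sum_j(\pi_j-\tilde\pi_j)w_j .
\]
The last sum equals $\tau\sum_j(\pi_j-\tilde\pi_j)\ln(\pi_j/\tilde\pi_j)$, which is at least $\tau\|\pi-\tilde\pi\|_1^2$ by Pinsker's inequality.
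So the surrogates are $(2\varrho,\varrho,\varrho^2/\tau)$-close.

\paragraph{The term $\eta^{-2}$.}
Let $\gamma$ be a standard Gaussian vector in a finite-dimensional subspace $V\subseteq\calF$ that contains $e_u$ for all $u$ in the support of $P_S$.
Take $\Phi_S(f)=\Exp\,\Omega_S(f+\eta\gamma)$, which does not depend on the choice of $V$.
By Jensen's inequality and the Lipschitz property of the $\omega_j$,
\[
\Omega_S(f)\le\Phi_S(f)\le\Omega_S(f)+\eta\,\Exp_{u\sim P_S}\Exp|\langle\gamma,e_u\rangle|\le\Omega_S(f)+\eta .
\]
For two neighbors choose a common $V$, and put $Q=\Omega_S-\Omega_{\tilde S}$.
For all $h\in\calF$,
\[
|Q(h)|\le\sum_u|P_S(u)-P_{\tilde S}(u)|\,\big(1+|\langle h,e_u\rangle|\big).
\]
Hence $Q(f+\eta\gamma)$ has $L^2$ norm at most $3\varrho$ for $f\in K$.
The function $Q$ depends only on the projection of its argument onto $V$.
Differentiating the Gaussian density gives $\nabla(\Phi_S-\Phi_{\tilde S})(f)=\eta^{-1}\Exp[Q(f+\eta\gamma)\gamma]$.
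By the Cauchy--Schwarz inequality, its inner product with any unit vector is at most $3\varrho/\eta$.
By~\eqref{eq:lip}, the surrogates are $(3\varrho,3\varrho/\eta,0)$-close.

\subsection{Proof of Lemma~\ref{lem:sur}: subgroups of bounded VC dimension}\label{sec:vc}

It remains to treat the term $v\ln(e/\eta)$.
A natural attempt is a log-sum-exp over the patterns that $\calC$ induces on the training set.
However, one new item can split patterns in two, and so change their weights by a constant factor, regardless of $N$.
We instead use two small random samples, which a given item is unlikely to enter.
Noisy membership bits on the first sample locate a subgroup approximately.
The second sample then only has to compare subgroups that are close to each other.

\paragraph{Construction.}
Let $r\in(0,1]$, $m=v\ln(e/r)/r$ and $A=5e^6$.
Convolve $\omega^0(\cdot,u)$ and $\omega^1(\cdot,u)$ with a smooth symmetric density on $[-r,r]$.
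This raises each value by an amount in $[0,r]$.
Let $g_0(f,u)$ and $g_1(f,u)$ be the results, evaluated at $\langle f,e_u\rangle$.
They are smooth, convex and $1$-Lipschitz in $f$, and at most $3$ in absolute value on $K$.
We suppress the argument $f$ from now on.

Let $P$ be a finitely supported distribution on $\calU$.
Let $T$ and $U$ be independent Poisson multisets with intensities $AmP$ and $mP$.
Thus all multiplicities are independent, and that of $u$ in $U$ is Poisson with mean $mP(u)$.
Let $b$ range over strings with one bit for each element of $T$, counted with multiplicity.
Let $q_T(b\mid c)$ be the probability of obtaining $b$ from $(c(u))_{u\in T}$ by flipping each bit independently with probability $1/5$.
Write $\calC|_{T+U}$ for the set of distinct restrictions of $\calC$ to the items in $T$ or $U$.
Define
\begin{align*}
G_U(c)&=\sum_{u\in U}g_{c(u)}(u), & Z(T,b,U)&=\sum_{c\in\calC|_{T+U}}q_T(b\mid c)\,e^{G_U(c)},\\
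\psi_{T,b}&=\Exp_U\ln Z(T,b,U), & \Psi_T&=\ln\sum_be^{\psi_{T,b}},
\end{align*}
and $\Phi_P=\frac1m\Exp_T\Psi_T$.
Our surrogate is $\Phi_S=\Phi_{P_S}$.
Averages and log-sum-exp preserve convexity, so $\Phi_P$ is convex.
It is $1$-Lipschitz because $\ln Z$ is $|U|$-Lipschitz.

\begin{lemma}[\textbf{Approximation}]\label{lem:bias}
Let $\bar g(c)=\Exp_{u\sim P}\,g_{c(u)}(u)$ and $g^*=\max_{c\in\calC}\bar g(c)$.
Then $g^*\le\Phi_P\le g^*+Cr$ on $K$.
\end{lemma}

\begin{proof}
Keeping one term of $Z$ gives $\psi_{T,b}\ge\ln q_T(b\mid c)+m\bar g(c)$ for every $c\in\calC$.
Since $\sum_bq_T(b\mid c)=1$, the lower bound follows.

For the upper bound we first pass to a net.
Put $d(c,c')=P(c\ne c')$, and let $d_W(c,c')$ count the disagreements on a multiset $W$.
Haussler's theorem~\cite{Haussler} states that an $r$-separated subset of $(\calC,d)$ has at most $e(v+1)(2e/r)^v$ elements.
Let $\calN$ be a maximal one.
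Then $\ln|\calN|\le Cmr$, and each $c\in\calC$ has some $\check c\in\calN$ with $d(c,\check c)\le r$.

Let $W=T+U$, $M=\max_cd_W(c,\check c)$ and $\ell=v\ln(e(1+|W|/v))$.
Sauer's lemma gives $|\calC|_W|\le e^\ell$.
Jensen's inequality and $\Exp|W|=(A+1)m$ give $\Exp\ell\le Cmr$.
Conditionally on $|W|$, the elements of $W$ are independent draws from $P$, and the sets $\{c\ne\check c\}$ have at most $e^{2\ell}$ traces on $W$.
By symmetrization, Massart's finite class lemma and Jensen's inequality, $\bar M=\Exp[M\mid|W|]$ satisfies
\[
\bar M\le r|W|+4\sqrt{\bar M\ell}\le r|W|+\bar M/2+8\ell .
\]
Hence $\Exp M\le Cmr$.

One disagreement changes $\ln q_T(b\mid c)+G_U(c)$ by at most $6$. Therefore
\[
Z(T,b,U)\le e^{\ell+6M}Z_\calN,\qquad\text{where } Z_\calN:=\sum_{c\in\calN}q_T(b\mid c)\,e^{G_U(c)} .
\]
The factor $e^{\ell+6M}$ does not depend on $b$, so
\begin{equation}\label{eq:net}
m\Phi_P\le Cmr+\Exp_T\ln\sum_b\exp\big(\Exp_U\ln Z_\calN\big).
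\end{equation}

Now fix $(T,b)$, and let $\hat c\in\calN$ maximize $q_T(b\mid\cdot)$.
We have $e^w-1\le w+e^6\,\I[w\ne0]$ for $|w|\le6$.
The formula for Poisson exponential moments thus gives
\[
\Exp_U\,e^{G_U(c)-G_U(\hat c)}\le\exp\big(m\bar g(c)-m\bar g(\hat c)+e^6m\,d(c,\hat c)\big).
\]
Write $\ln Z_\calN=G_U(\hat c)+\ln(Z_\calN e^{-G_U(\hat c)})$, and apply Jensen's inequality to the second term.
We get
\begin{align*}
\exp\big(\Exp_U\ln Z_\calN\big)&\le e^{mg^*}\sum_{c\in\calN}q_T(b\mid c)\,e^{e^6m\,d(c,\hat c)}\\
&\le e^{mg^*}\sum_{c,c'\in\calN}\sqrt{q_T(b\mid c)\,q_T(b\mid c')}\;e^{e^6m\,d(c,c')},
\end{align*}
where the second step uses $q_T(b\mid c)\le q_T(b\mid\hat c)$.
Next,
\[
\Exp_T\sum_b\sqrt{q_T(b\mid c)\,q_T(b\mid c')}=\Exp_T\,(4/5)^{d_T(c,c')}=e^{-Am\,d(c,c')/5}=e^{-e^6m\,d(c,c')} .
\]
By Jensen's inequality in $T$, the last term of~\eqref{eq:net} is at most $mg^*+2\ln|\calN|\le mg^*+Cmr$.
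\end{proof}

\begin{lemma}[\textbf{Smooth dependence on the data}]\label{lem:smooth}
If $\|P-\tilde P\|_1\le\varrho$, then $\Phi_P$ and $\Phi_{\tilde P}$ are $(C\varrho,C\varrho,C\varrho^2m)$-close.
\end{lemma}

\begin{proof}
Fix $f,\tilde f\in K$.
We evaluate all functions at $f+\nu(\tilde f-f)$ for $\nu\in[0,1]$, and primes denote derivatives in $\nu$.
For a smooth function $\rho$ and a smooth convex function $\psi$, write $\rho\preceq\psi$ if
\[
|\rho|\le C\qquad\text{and}\qquad|\rho'|\le C\big(\Delta+\sqrt{\psi''}\big)\qquad\text{on }[0,1].
\]
We use the following rules a bounded number of times.
In each, the constant in the conclusion depends only on the common constant in the hypotheses.
\begin{enumerate}
\item[(a)] If $\rho_j\preceq\psi_j$ for all $j$, then $\Exp\rho_j\preceq\Exp\psi_j$ for any law of $j$ that does not depend on $\nu$.
\item[(b)] If $\rho_0,\rho_1\preceq\psi$, then $\ln(e^{\rho_0}+e^{\rho_1})\preceq\psi$.
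\item[(c)] Let $\rho_j\preceq\psi_j$ for all $j$ in a finite set, and put $\Psi=\ln\sum_je^{\psi_j}$ and $\pi_j=e^{\psi_j-\Psi}$.
Then $\sum_j\pi_j\rho_j\preceq\Psi$ and $\ln\sum_je^{\psi_j+\rho_j}-\Psi\preceq\Psi$.
\end{enumerate}
Rule (a) follows from concavity of the square root, and (b) from the chain rule.
For (c), we have
\[
\Psi''=\Exp_\pi\psi_j''+\mathrm{Var}_\pi(\psi_j'),\qquad(\Exp_\pi\rho_j)'=\Exp_\pi\rho_j'+\mathrm{Cov}_\pi(\rho_j,\psi_j').
\]
The first claim follows by the Cauchy--Schwarz inequality.
The function in the second claim is $\ln\Exp_\pi e^{\rho_j}$.
Apply the first claim to $e^{\rho_j}\preceq\psi_j$, and use $\Exp_\pi e^{\rho_j}\ge e^{-C}$.

We now bound the effect of adding an item $u$ to either sample.
For $c\in\calC|_{T+U}$, let $X_c\subseteq\{0,1\}$ be the nonempty set of values that its extensions in $\calC$ take at $u$.

Adding $u$ to $U$ multiplies the term of $Z$ indexed by $c$ by $e^{\rho_c}$, where $\rho_c=\ln\sum_{i\in X_c}e^{g_i(u)}$.
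Here $|\rho_c|\le4$ and $|\rho_c'|\le\Delta$.
Rules (c) and (a) give
\[
\rho_{T,b,u}:=\Exp_U\big[\ln Z(T,b,U+u)-\ln Z(T,b,U)\big]\preceq\psi_{T,b}.
\]
Applying (c) and (a) once more,
\begin{equation}\label{eq:addU}
\rho^{(1)}_u:=\Exp_T\sum_be^{\psi_{T,b}-\Psi_T}\rho_{T,b,u}\preceq m\Phi_P .
\end{equation}

Adding $u$ to $T$ with a new bit $i$ multiplies each term of $Z$ by $1/5$, $4/5$ or $1$, according to $X_c$ and $i$.
By (c) and (a), $\psi_{T+u,(b,i)}-\psi_{T,b}\preceq\psi_{T,b}$.
By (b), $\ln\sum_ie^{\psi_{T+u,(b,i)}}-\psi_{T,b}\preceq\psi_{T,b}$.
Then (c) and (a) give
\begin{equation}\label{eq:addT}
\rho^{(2)}_u:=\Exp_T\big[\Psi_{T+u}-\Psi_T\big]\preceq m\Phi_P .
\end{equation}

Finally, let $P_\theta=(1-\theta)P+\theta\tilde P$ and $\varphi(\theta,\nu)=\Phi_{P_\theta}(f+\nu(\tilde f-f))$.
If $X$ is a Poisson variable, the derivative of $\Exp F(X)$ with respect to its mean is $\Exp[F(X+1)-F(X)]$.
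Only finitely many Poisson variables occur here.
All the integrands and their derivatives grow at most polynomially in them, so we may differentiate under the expectations.
This gives
\[
\partial_\theta\varphi=\sum_u\big(\tilde P(u)-P(u)\big)\big(\rho_u^{(1)}+A\rho_u^{(2)}\big),
\]
where $\rho_u^{(1)}$ and $\rho_u^{(2)}$ are computed under $P_\theta$.
By~\eqref{eq:addU} and~\eqref{eq:addT},
\[
|\partial_\theta\varphi|\le C\varrho,\qquad|\partial_\theta\varphi'|\le C\varrho\big(\Delta+\sqrt{m\varphi''}\big).
\]
The first bound gives $|\Phi_P-\Phi_{\tilde P}|\le C\varrho$ on $K$.
The second gives
\[
\frac{d}{d\theta}\varphi'(\theta,\theta)\ge\varphi''-C\varrho\sqrt{m\varphi''}-C\varrho\Delta\ge-\frac{C^2\varrho^2m}4-C\varrho\Delta .
\]
Since $[\Phi_P,\Phi_{\tilde P}]=\varphi'(0,0)-\varphi'(1,1)$, integrating over $\theta\in[0,1]$ proves the lemma.
\end{proof}

For $P=P_S$ we have $\Omega_S\le g^*\le\Omega_S+r$.
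Choose $r$ to be a small enough absolute multiple of $\eta$.
Lemma~\ref{lem:bias} then gives $\Omega_S\le\Phi_S\le\Omega_S+\eta$ on $K$.
Moreover $m\le Cv\ln(e/\eta)/\eta$, so Lemma~\ref{lem:smooth} gives the required closeness.
This completes the proof of Lemma~\ref{lem:sur}.\qed

\section{Conclusion and future directions}

We determined the optimal uniform stability of kernel classification under exactly enforced, sample-dependent convex fairness constraints.
The cost of protecting many groups grows as the square root of their log-cardinality or, up to a logarithm, of their VC dimension.
It stops growing once that quantity reaches $\min\{\eta^{-2},\eta N\}$.

We do not know whether the factor $\ln(e/\eta)$ in~\eqref{eq:D}, or the term $\ln(4/\epsilon)$ in the case without a margin, is necessary.
The log-sum-exp surrogate is as easy to evaluate as the constraints themselves, but we make no claim of efficiency for infinite families.
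It would be interesting to achieve the VC bound using only an oracle that finds a most violated subgroup.
Another direction is to treat nonconvex metrics of the thresholded classifier, such as the statistical rate.

\begin{thebibliography}{99}\small
\bibitem{Agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. ICML, 2018.
\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Constrained Optimization and Lagrange Multiplier Methods}. Academic Press, 1982.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
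\bibitem{DF} Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. COLT, 2020. arXiv:1911.10541.
\bibitem{Donini} M.~Donini, L.~Oneto, S.~Ben-David, J.~Shawe-Taylor, and M.~Pontil. Empirical risk minimization under fairness constraints. NeurIPS, 2018.
\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 22(2), 2012.
\bibitem{FV} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
\bibitem{Friedler} S.~A. Friedler, C.~Scheidegger, S.~Venkatasubramanian, S.~Choudhary, E.~P. Hamilton, and D.~Roth. A comparative study of fairness-enhancing interventions in machine learning. FAT*, 2019.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2), 1995.
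\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{HV} L.~Huang and N.~K. Vishnoi. Stable and fair classification. ICML, 2019. arXiv:1902.07823.
\bibitem{Kearns} M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.
\bibitem{Kim} M.~P. Kim, A.~Ghorbani, and J.~Zou. Multiaccuracy: Black-box post-processing for fairness in classification. AIES, 2019.
\bibitem{KZ} Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.
\bibitem{Nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{NN} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
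\bibitem{TLC} G.~Taturyan, C.~Laclau, and S.~Cl\'emen\c{c}on. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.
\bibitem{ZVRG} M.~B. Zafar, I.~Valera, M.~Gomez Rodriguez, and K.~P. Gummadi. Fairness constraints: Mechanisms for fair classification. AISTATS, 2017.
\bibitem{ZHWZ} J.~Zhang, M.~Hong, M.~Wang, and S.~Zhang. Generalization bounds for stochastic saddle point problems. AISTATS, 2021. arXiv:2006.02067.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\phi(w)=\frac12[(1+w)_+-(1-w)_+]$.
This function is $1$-Lipschitz and equals $w$ on $[-1,1]$.
It is half the difference of two hinge losses, so replacing one sample changes $\phi(\calA_S(x))$ by at most $\beta$.

\paragraph{The instance.}
Put
\[
d=\big\lfloor\min\{\log_2a,\ v,\ (108\eta)^{-2},\ \eta N\}\big\rfloor\ge1,\qquad q=\lceil2\sqrt d\rceil,\qquad r=\lceil8\eta N/d\rceil .
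\]
Then $q\le3\sqrt d$ and $r\le9\eta N/d$.
Hence $2qrd\le54\eta\sqrt d\,N\le N/2$, and $m_0:=1-2qrd/N\ge1/2$.

Let $\calX=\{0,1,\dots,d\}$ and $k(x,x')=\I[x=x']$.
For $c\in\{0,1\}^d$ define
\[
\omega_c(w,s)=\begin{cases}(2c_x-1)(w-y)&\text{if }x\in[d],\\ \xi(2w-1)/m_0&\text{if }x=0.\end{cases}
\]
This family satisfies Definition~\ref{def:con}.
It has $2^d\le a$ members and subgroup dimension at most $d\le v$.

For $\chi\in\{-1,1\}^d$, build $S_\chi$ as follows.
At each $j\in[d]$ place $qr+\chi_jr$ positive samples and $qr-\chi_jr$ negative samples, so that the mean label is $\chi_j/q$.
The other $m_0N$ samples are positive and lie at $x=0$.
Order the samples so that flipping one coordinate of $\chi$ changes $2r$ of them.
For every $h:\calX\to\R$,
\[
\Omega_{S_\chi}(h)=V_\chi(h)+\xi\big(2h(0)-1\big),\qquad\text{where }V_\chi(h):=\frac{2qr}N\sum_{j\in[d]}\Big|h(j)-\frac{\chi_j}q\Big| .
\]
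The vectors $(0,\chi/q)$ and $f^\circ=(1/2,\chi/q)$ lie in the unit ball.
The first shows that $S_\chi$ has margin $\xi$, and the second is feasible.

\paragraph{A fair and accurate output has small $V_\chi$.}
The hinge loss is $1$-Lipschitz and $(1-w)_+\ge1-w$.
Hence $E_{S_\chi}(h)-E_{S_\chi}(f^\circ)\ge m_0(\frac12-h(0))-V_\chi(h)$, and so
\begin{equation}\label{eq:lin}
\Omega_{S_\chi}(h)+\frac{2\xi}{m_0}\big(E_{S_\chi}(h)-E_{S_\chi}(f^\circ)\big)\ge\Big(1-\frac{2\xi}{m_0}\Big)V_\chi(h)\ge\frac12V_\chi(h).
\end{equation}
By~\eqref{eq:req}, the output $h_\chi=\calA_{S_\chi}$ satisfies $V_\chi(h_\chi)\le2\eta_0+8\epsilon\xi\le8\eta$.

\paragraph{A stable output has large $V_\chi$ on average.}
Suppose that $\chi$ and $\chi'$ differ only at $j$, with $\chi_j=1$. Then
\[
\Big|h_\chi(j)-\frac1q\Big|+\Big|h_{\chi'}(j)+\frac1q\Big|\ge\frac2q-\big|\phi(h_\chi(j))-\phi(h_{\chi'}(j))\big|\ge\frac2q-2r\beta .
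\]
Summing over $j$ and averaging over $\chi$ gives $8\eta\ge\frac{2rd}N(1-qr\beta)$.
Since $2rd/N\ge16\eta$, we conclude that
\[
\beta\ge\frac1{2qr}\ge\frac{\sqrt d}{54\,\eta N}.
\]
This proves the first bound.

\paragraph{The bound $1/(4\epsilon N)$.}
Let $\calX$ be a single point with $k=1$, and use the vacuous constraint $\omega\equiv-1$.
Choose an integer $n\equiv N\pmod2$ with $2\epsilon N\le n\le4\epsilon N$.
Let $S_\pm$ have label sum $\pm n$, ordered so that the two sets differ in $n$ samples.
Then $E_{S_\pm}(h)\ge1\mp\frac nN\phi(h)$ for all $h\in\R$, and $\OPT_{S_\pm}(0)=1-n/N$.
Thus~\eqref{eq:req} forces $\pm\phi(\calA_{S_\pm})\ge1/2$, and so $n\beta\ge1$.\qed

\begin{remark}
The first bound does not rely on worst-case training sets.
Suppose that the algorithm receives $N$ independent draws from the uniform distribution on $S_\chi$, and that~\eqref{eq:req} is required only in expectation, for the population quantities.
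We may take expectations in~\eqref{eq:lin}.
Drawing the same indices from $S_\chi$ and $S_{\chi'}$ gives training sets that differ in $2r$ samples on average.
The rest of the proof is unchanged.
\end{remark}

\section{Details of Proposition~\ref{prop:hard}}\label{app:hard}

Let $\calX$ be the unit disk in $\R^2$ with the linear kernel, so that $f(x)=\langle w,x\rangle$.
Use the hinge loss.
(The differentiable loss $1-yf(x)$ gives the same calculation.)
The two constraints are
\[
\frac1N\sum_{i:\,z_i=j}f(x_i)\le\frac18,\qquad j=1,2 .
\]
The zero classifier gives margin $1/8$ on every training set.

Put $b=\sqrt{2\lambda/N}$.
Let $S$ consist of $N/2$ samples with $x=(\frac12,b)$ and $z=1$, and $N/2$ samples with $x=(\frac12,-b)$ and $z=2$.
All labels are $+1$.
By symmetry and strict convexity, the solution for $S$ has $w_2=0$.

Obtain $\tilde S$ by moving one sample of the first group to $x=0$.
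In the coordinates $p=f(\frac12,b)$ and $q=f(\frac12,-b)$, we have $w=(p+q,\frac{p-q}{2b})$.
Program~\eqref{eq:old} for $\tilde S$ becomes
\[
\min\ 1-\Big(\frac12-\frac1N\Big)p-\frac q2+\lambda(p+q)^2+\frac N8(p-q)^2\quad\text{s.t.}\quad p\le\frac N{4(N-2)},\quad q\le\frac14 .
\]
At the corner where both constraints are tight, $p+q\le\frac7{12}$ and $p-q=\frac1{2(N-2)}\le\frac2{3N}$.
There the partial derivative in $p$ is at most $-\frac38+\frac7{48}+\frac16<0$, and the one in $q$ is at most $-\frac12+\frac7{48}<0$.
So the corner is optimal, and
\[
w_2=\frac1{4b(N-2)}\ge\frac1{4\sqrt{2\lambda N}}\ge\frac1{6\sqrt{\lambda N}} .
\]
On a test sample with $x=(0,1)$ and $y=-1$, the two solutions have losses $1$ and $1+w_2$.\qed

\end{document}
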